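# Certifying Confidence under Diffusion Guidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifier-free guidance is the standard way to make a diffusion model produce samples that clearly belong to a requested class. It provably raises classifier confidence for certain Gaussian mixtures, but its effect on confidence for general data has remained open. In this work, we determine exactly what can be certified about guided confidence from the distribution of confidence on unguided samples. For the continuous-time DDPM sampler with exact scores, we give lower and upper bounds on the average confidence, log-confidence and reciprocal confidence at every guidance scale. The bounds do not depend on the dimension, and they are computed by repeatedly smoothing and clipping a function of one variable. They are tight for every confidence distribution, and one sequence of models is worst for all scales and all three measures. Strong guidance certifies only the smallest confidence that occurs above the class prior. For rare classes, the certificate converges to the CDF certificate of randomized smoothing.

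## 1 Introduction

Conditional diffusion models are usually sampled with guidance, which adds to the drift a multiple $w$ of the gradient of the log-probability of the target class [1, 2]. Its purpose is to raise the *confidence* of a sample, that is, the posterior probability that the sample belongs to this class. Wu et al. [3] prove that it does so for Gaussian mixtures under conditions on the centers, and that confidence then tends to one as $w$ grows. Beyond such examples the guided distribution is hard to describe. In particular, it is not the tilted distribution that first motivated the method [4, 5].

Li and Jiao [6] state the effect of guidance on general data as an open question, and Jiao, Chen and Li [7] ask which performance measures it improves. These works prove that guidance lowers the average *reciprocal* of the confidence. The size of the decrease is an integral along guided trajectories, so it depends on the unknown geometry of the data. The result also does not compare guided with unguided values of the average confidence, or of the average log-confidence, which [6] relates to the Inception Score.

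Kumar et al. [8] faced a similar problem in randomized smoothing, where the average confidence must be bounded after an unknown shift of a Gaussian. Their idea was to use the entire distribution of the confidence. They apply the Neyman-Pearson lemma to each level set, add up the bounds, and observe that one classifier is worst at all levels. This argument relies on knowing the likelihood ratio of the shift. Under guidance, the likelihood ratio is itself determined by the unknown data.

In this work, we carry their idea over to guidance and obtain **the exact range of the guided confidence over all data with a given unguided confidence distribution**. The geometry of the data enters the likelihood ratio through a single random clock. We decompose the guided average over the level sets of this clock and bound each term using the confidence CDF. The same stopping rule turns out to be worst for every term. We then show that every stopping rule is approximately realized by Gaussian data with a suitable labeling, which makes the bounds tight.

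We treat the three measures of confidence above and evaluate the certificate in two limits. As $w\to\infty$, the worst-case average confidence tends to the smallest confidence that occurs above the prior. For a class with a small prior $\pi$, guidance acts in the worst case like an $\ell_2$ attack of $w\sqrt{2\log(1/\pi)}$ standard deviations on a smoothed classifier.

**Related work:** The drift of the log density ratio under guidance and the Girsanov comparison of guidance scales, which we recall in section 2, appear in [9]. Related weights are used by Feynman-Kac correctors [10]. Diffusion models are known to resolve features of different scales at different times [11], and our construction exploits this.

Stopping a Brownian motion so that it has a prescribed law is the Skorokhod embedding problem. Our two extremal rules are discrete-time versions of the embeddings of Root [12] and Rost [13]. Their extremal properties, obstacle problems and optimal stopping representations are known [14, 15, 16]. We claim no novelty for them and include short proofs of the forms we need. The likelihood ratio (3) also occurs as the price of a leveraged fund, which Cox and Kinsley [17] study through embeddings. Our contribution is the equivalence between guidance and an embedding problem, and the exact certificate that follows from it.

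## 2 Background and Notation

A *data model* is a random pair $(X,C)$, where $C\in\{0,1\}$ indicates the target class and $X\in\mathbb R^d$ has finite exponential moments of all orders. This covers bounded data and Gaussian mixtures. Write
$$\pi=\mathbb P(C=1)\in(0,1),\qquad h=\mathbb P(C=1\mid X),\qquad U=\log(h/\pi),\qquad \ell=\log(1/\pi).$$
The *confidence distribution* $\mu$ is the law of $U$ given $C=1$, and $F$ is its CDF. It is supported on $(-\infty,\ell]$ and satisfies $\int e^{-y}\mu(dy)=\mathbb P(h>0)\le1$.

We write the sampler in stochastic localization coordinates [18], which differ from the usual ones by a deterministic change of time and scale. Let $Y_t=tX+W_t$ for an independent Brownian motion $W$. The two denoisers are $m(t,y)=\mathbb E[X\mid Y_t=y]$ and $m_1(t,y)=\mathbb E[X\mid Y_t=y,C=1]$. The DDPM sampler with guidance scale $w\ge0$ solves
$$dY_t=\big((1+w)m_1-wm\big)(t,Y_t)\,dt+dB_t,\qquad Y_0=0, \tag{1}$$
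and outputs $\lim_{t\to\infty}Y_t/t$. We denote its law by $\mathbb P_w$ and evaluate $h$ and $U$ at its output. In particular, $\mathbb P_0$ is the law of $tX+W_t$ given $C=1$.

Let $Z(t,y)=\mathbb E\exp(\langle y,X\rangle-t\|X\|^2/2)$, and let $Z_1$ be the same expectation given $C=1$. Both are smooth solutions of the backward heat equation, with $m=\nabla\log Z$ and $m_1=\nabla\log Z_1$. By Bayes' rule,
$$U_t:=\log(Z_1/Z)(t,Y_t)=\log\big(\mathbb P(C=1\mid Y_t)/\pi\big)\le\ell,$$
and $U_t\to U$ by martingale convergence. Under $\mathbb P_0$, Itô's formula gives
$$U_t=\int_0^t(m_1-m)\cdot dB+\tfrac12V_t,\qquad V_t=\int_0^t\|m_1-m\|^2\,ds. \tag{2}$$
We call $V=V_\infty$ the *clock*. It is finite because $U_t$ is bounded above.

Put $\kappa=w(w+1)/2$. By (2), the Girsanov density for the extra drift $w(m_1-m)$ is $\exp(wU_t-\kappa V_t)$, which is bounded. The drift in (1) is locally Lipschitz, so its solution is unique and
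$$\frac{d\mathbb P_w}{d\mathbb P_0}=e^{wU-\kappa V}\le\pi^{-w}. \tag{3}$$

Our goal is to bound $\mathbb E_w\varphi(U)$ for $w>0$. A function $\varphi\in C^2((-\infty,\ell])$ is *admissible* if $|\varphi|+|\varphi'|+|\varphi''|=O(e^{-y})$ and
$$\psi(y):=\big(\varphi''(y)+(2w+1)\varphi'(y)\big)e^{wy}\ge0.$$
Section 4 shows that $h$, $\log h$ and $-1/h$ are admissible functions of $U$. Integrals against $\psi$ are taken over $(-\infty,\ell]$.

## 3 Certifying Guided Confidence

In (3), the factor $e^{wU}$ favors confident samples, while $e^{-\kappa V}$ favors runs with a small clock. If the runs with a small clock tend to end at ambiguous samples, guidance can lower the confidence.

The average confidence tells us little about this risk. If every sample of the class has confidence $0.9$, then (3) shows that every guided sample has confidence $0.9$ as well. If the average is $0.9$ but the distribution has a positive density down to $\pi$, we will see that strong guidance can bring the average close to $\pi$. We first give a bound that uses only the average, and then one that uses the distribution.

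### 3.1 A baseline using the average confidence

**Theorem 1.** *For every data model and every $w>0$,*
$$\mathbb E_wh\ge\max\big\{\pi,\ 1-\pi^{-w}(1-\mathbb E_0h)\big\}.$$

The second term follows by applying (3) to $1-h$. The first follows from Theorem 2 below by dropping a nonnegative series. For $\pi=10^{-3}$ and $w=1$, this bound certifies only the prior, even when $\mathbb E_0h=0.99$.

### 3.2 Proposed certificate

Let $g(y)=\min(1,e^y)$. The certificate uses the confidence CDF through
$$G(y)=g(y)-(g*\mu)(y)=g(y)-\int_0^\infty e^{-s}F(y+s)\,ds. \tag{4}$$
The two conditions on $\mu$ give $0\le G\le g$ and $G=0$ on $[\ell,\infty)$, so $G$ is integrable. It is $1$-Lipschitz, being a difference of nondecreasing $1$-Lipschitz functions.

Fix a step $\Delta>0$ and let $K$ be the Gaussian smoothing operator
$$Kf(y)=\mathbb Ef(y-\delta),\qquad\delta\sim\mathcal N(\Delta/2,\Delta).$$
Starting from $\underline u_0=\overline u_0=0$, define
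$$\underline u_{n+1}=\max\big(0,\ K\underline u_n+G-KG\big),\qquad \overline u_{n+1}=\min\big(G,\ K\overline u_n+g-Kg\big). \tag{5}$$

**Theorem 2.** *Let $w>0$, let $\varphi$ be admissible, and put $z=e^{-\kappa\Delta}$. Every data model with prior $\pi$ and confidence distribution $\mu$ satisfies $\underline C_\Delta\le\mathbb E_w\varphi(U)\le\overline C_\Delta$, where*
$$\underline C_\Delta=\varphi(0)+\sum_{n\ge0}(1-z)z^n\int\psi\,\underline u_n\,dy,\qquad \overline C_\Delta=\varphi(0)+\sum_{n\ge0}(1-z)z^n\int\psi\,\overline u_{n+1}\,dy.$$

No better bounds can be obtained from $\pi$ and $\mu$. Let $\underline C$ and $\overline C$ be the infimum and supremum of $\mathbb E_w\varphi(U)$ over all data models, in all dimensions, with this prior and this confidence distribution.

**Theorem 3.** *As $\Delta\to0$, we have $\underline C_\Delta\to\underline C$ and $\overline C_\Delta\to\overline C$. Each extreme is approached by a sequence of models in which $X$ is Gaussian, the prior is $\pi$, and the confidence distribution is exactly $\mu$. The same sequence works for every $w>0$ and every admissible $\varphi$.*

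The proof is in appendix A. The worst case applies a Neyman-Pearson rule at every confidence level. Among the runs that reach a level, those with the smallest clock have the largest likelihood ratio. The worst model ends these runs there until the probability that $\mu$ assigns to the level is used up, and lets later runs pass. The best model lets runs pass through each level for as long as $\mu$ permits.

**Computing the certificate.** Each step of (5) is a one-dimensional convolution followed by clipping. The iterates depend on neither $w$ nor $\varphi$, so one computation serves all guidance scales. The series can be truncated safely by replacing later iterates with $0$ in the lower bound and with $G$ in the upper bound.

Suppose that $F$ is estimated from the confidences of $N$ independent unguided samples. By the Dvoretzky–Kiefer–Wolfowitz inequality [19], with probability at least $1-\alpha$ its uniform error is at most $\epsilon=\sqrt{\log(2/\alpha)/(2N)}$. By (4), so is the error in $G$. The first recursion can be written as
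$$G-\underline u_{n+1}=\min\big(G,\ K(G-\underline u_n)\big). \tag{6}$$
By induction, the errors in $\underline u_n$ and $\overline u_n$ are at most $2\epsilon$ and $\epsilon$ for all $n$. Theorem 2 therefore holds with the empirical iterates replaced by $(\underline u_n-2\epsilon)_+$ and $\min(g,\overline u_n+\epsilon)$, simultaneously for all $w$ and $\varphi$.

### 3.3 Proof of Theorem 2

Let $R_v=\beta_v+v/2$ for a standard Brownian motion $\beta$, and let $T_a$ be the first time $R$ hits $a$. A *stopping rule* is a stopping time $\tau\le T_\ell$ of $R$ that may use an independent random seed. Its value is
$$\operatorname{val}(\tau)=\mathbb E\big[\varphi(R_\tau)e^{wR_\tau-\kappa\tau}\big].$$

**Lemma 4.** *For every data model there is a stopping rule such that $(R_\tau,\tau)$ has the law of $(U,V)$ under $\mathbb P_0$. In particular, $R_\tau\sim\mu$ and $\mathbb E_w\varphi(U)=\operatorname{val}(\tau)$.*

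*Proof.* By (2) and the Dambis–Dubins–Schwarz theorem [20, section 3.4], on an extension of the probability space $U_t=R_{V_t}$, where $\beta$ is a Brownian motion in a filtration for which $V$ is a stopping time. We have $R\le\ell$ before time $V$, whereas $R$ exceeds $\ell$ immediately after $T_\ell$. Hence $V\le T_\ell$ and $U=R_V$.

By independence of increments, $\mathbb P(V\le v\mid R)$ depends only on the path of $R$ up to time $v$. Let $\tau$ be the first time this process reaches an independent uniform seed. Then $(R,\tau)$ and $(R,V)$ have the same law, and (3) gives the value. ∎

The expected total occupation measure of $R$ started at $x$ has density $2g(y-x)$. For finite stopping times $\sigma\le\sigma'$, the strong Markov property therefore shows that
$$O[\sigma,\sigma'](y):=\mathbb Eg(y-R_\sigma)-\mathbb Eg(y-R_{\sigma'})$$
is half the density of the expected occupation measure on $[\sigma,\sigma']$. This function is continuous in $y$, additive over adjacent intervals, and increasing under inclusion of intervals. Since the increment after a stopping time is independent of the past,
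$$KO[\sigma,\sigma']=O[\sigma+\Delta,\sigma'+\Delta]. \tag{7}$$
If $R_\tau\sim\mu$, then $O[0,\tau]=G$. Thus the confidence CDF fixes the total time spent at each level and leaves open only when that time is spent. The next lemma decomposes the value over the levels of the clock.

**Lemma 5.** *For every stopping rule and every admissible $\varphi$,*
$$\operatorname{val}(\tau)=\varphi(0)+\int_0^\infty\kappa e^{-\kappa t}\int\psi(y)\,O[0,t\wedge\tau](y)\,dy\,dt.$$

*Proof.* By Itô's formula, $\varphi(R_v)e^{wR_v-\kappa v}$ has drift $\frac12\psi(R_v)e^{-\kappa v}$. Take expectations at $\tau\wedge T_{-A}$ and let $A\to\infty$.

Since $e^{-R}$ is a martingale, $\mathbb P(T_{-A}<\infty)\le e^{-A}$ and $\mathbb Ee^{-R_\tau}\le1$. By the first bound, the paths stopped at $-A$ contribute $O(e^{-wA})$. By the second, dominated convergence applies to the other paths. The drift term converges monotonically. Hence
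$$\operatorname{val}(\tau)=\varphi(0)+\tfrac12\,\mathbb E\int_0^\tau\psi(R_v)e^{-\kappa v}\,dv.$$
Substitute $e^{-\kappa v}=\int_v^\infty\kappa e^{-\kappa t}dt$ and apply Tonelli's theorem. ∎

Take $\tau$ from Lemma 4 and write $u_t=O[0,t\wedge\tau]$, so that $0\le u_t\le G$. By inclusion of intervals and (7),
$$G-u_{t+\Delta}=O[(t+\Delta)\wedge\tau,\ \tau]\le O[(t\wedge\tau)+\Delta,\ \tau+\Delta]=K(G-u_t),$$
$$u_{t+\Delta}=O[0,\ (t+\Delta)\wedge\tau]\le O[0,\ (t\wedge\tau)+\Delta]=g-Kg+Ku_t.$$
Since $K$ preserves order, induction using (5) and (6) gives $\underline u_n\le u_{n\Delta}\le\overline u_n$. As $u_t$ increases with $t$,
$$\underline u_n\le u_t\le\overline u_{n+1}\qquad\text{for }n\Delta\le t\le(n+1)\Delta.$$
The density $\kappa e^{-\kappa t}$ gives this interval mass $(1-z)z^n$. Since $\psi\ge0$, Lemma 5 yields both bounds of Theorem 2. ∎

## 4 Confidence measures

The following measures are admissible for every $w>0$.

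| Measure | $\varphi(y)$ | $\psi(y)$ |
|---|---|---|
| Confidence $h$ | $\pi e^y$ | $2(w+1)\pi e^{(w+1)y}$ |
| Log-confidence $\log h$ | $y+\log\pi$ | $(2w+1)e^{wy}$ |
| Negative reciprocal $-1/h$ | $-e^{-y}/\pi$ | $2we^{(w-1)y}/\pi$ |

So is every nondecreasing convex $C^2$ function of $h\in[0,1]$.

For the third measure, the term $\varphi(0)$ alone gives $\mathbb E_w[1/h]\le1/\pi$. When $h$ is positive, $1/\pi$ is the unguided value, so this is the improvement proved in [6, 7]. The series in Theorem 2 adds, in the limit $\Delta\to0$, the exact amount of improvement that can be guaranteed.

One step of the recursion already gives a closed form. Using step size $t$ in section 3.3 gives $u_t\ge O[0,t]-O[0,t]*\mu$, and we also have $u_t\ge0$. The resolvent density of $R$ gives
$$\int_0^\infty\kappa e^{-\kappa t}O[0,t](y)\,dt=\frac{k(y)}{2w+1},\qquad k(y)=\min\big(e^{-wy},e^{(w+1)y}\big).$$
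By Lemma 5,
$$\mathbb E_w\varphi(U)\ge\varphi(0)+\frac1{2w+1}\int\psi\,(k-k*\mu)_+\,dy.$$
Since $k$ has its only maximum at $0$, the integral is positive for all three measures unless $h=\pi$ almost surely.

## 5 Evaluating the certificate

We evaluate $\underline C$ and $\overline C$ analytically for the average confidence in two limits. The proofs are in appendix B.

### 5.1 Does strong guidance give high confidence?

**Corollary 6.** *Suppose that $\mathbb P_0(h=\pi)=0$. Let $s_-$ and $s_+$ be the infimum and supremum of the part of the support of $h$, under $\mathbb P_0$, that lies in $(\pi,1]$. As $w\to\infty$, we have $\underline C\to s_-$ and $\overline C\to s_+$.*

For a balanced mixture of two Gaussians with a common covariance and distinct means, $s_-=1/2$ and $s_+=1$. Strong guidance drives the confidence of an isotropic mixture of this kind to one [3]. For each large $w$, other data with exactly the same confidence distribution have guided confidence close to chance, however well separated the two classes are.

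### 5.2 How much guidance can a rare class tolerate?

**Corollary 7.** *Fix $\lambda>0$ and a law for the unguided confidence, supported on $[s_0,1]$ with $s_0>0$. Let $p_s=\mathbb P_0(h>s)$, and let $\Phi$ be the standard Gaussian CDF. If $\pi\to0$ and $w=\lambda/\sqrt{2\log(1/\pi)}$, then*
$$\underline C\to\int_0^1\Phi\big(\Phi^{-1}(p_s)-\lambda\big)\,ds,\qquad\overline C\to\int_0^1\Phi\big(\Phi^{-1}(p_s)+\lambda\big)\,ds.$$

These are the bounds of [8, Theorem 2], with a continuum of thresholds, for a perturbation of $\lambda$ standard deviations. The guidance scale up to which a rare class keeps a certified confidence level is therefore of order $1/\sqrt{\log(1/\pi)}$, for any level strictly between its minimum and its average confidence.

## 6 Conclusion

We have found the exact range of the standard confidence measures under guidance, given the confidence distribution of unguided samples. Its endpoints come from the embeddings of Rost and Root, and they can be bounded from samples in any dimension. The analysis assumes exact scores, a constant guidance scale and the continuous-time stochastic sampler. We do not treat DDIM or guidance schedules. We also do not identify the extremal models for inadmissible measures, such as the probability that the confidence exceeds a threshold.

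## 7 Broader Impact

These certificates describe when guided samples can be trusted to carry the requested label, which matters when they are used as training data. They refer to the true posterior, so substituting the scores of a trained classifier introduces an error that we do not bound. High confidence also does not imply that the samples are diverse or representative of their class.

## A Proof of Theorem 3

We first construct stopping rules that nearly attain the bounds, and then turn stopping rules into data models.

### A.1 Extremal stopping rules

**Lemma 8.** *There are stopping rules $\underline\tau_\Delta$ and $\overline\tau_\Delta$, independent of $w$ and $\varphi$, with the following properties as $\Delta\to0$. Their stopped positions converge in law to $\mu$. For every $w>0$ and admissible $\varphi$,*
$$\operatorname{val}(\underline\tau_\Delta)-\underline C_\Delta\to0,\qquad\operatorname{val}(\overline\tau_\Delta)-\overline C_\Delta\to0.$$

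*Proof.* In this proof, $u_n$ denotes either sequence in (5). Let $\theta$ be uniform on $[0,\Delta]$ and independent of $R$, and let $f$ be the density of $R_\theta$. Since $g-Kg=O[0,\Delta]$,
$$g-Kg=\tfrac\Delta2f,\qquad G-KG=\tfrac\Delta2(f-f*\mu). \tag{8}$$
Both clipping operations in (5) are nondecreasing and $1$-Lipschitz. Together with (8), this gives by induction
$$0\le u_1\le\tfrac\Delta2f,\qquad0\le u_{n+2}-u_{n+1}\le K(u_{n+1}-u_n),\qquad0\le G-u_n\le K^nG.$$
As $G$ is integrable, $K^nG\to0$ pointwise. Hence $u_n\uparrow G$, pointwise and in $L^1$.

The function $g-u_n$ is $2$-Lipschitz. For the lower sequence, (6) shows that $G-\underline u_n$ is $1$-Lipschitz, and $g-G=g*\mu$. For the upper sequence, use $g-\overline u_{n+1}=\max(g*\mu,K(g-\overline u_n))$.

Put $a_n=\frac2\Delta(u_{n+1}-u_n)$, and inspect $R$ at the times $\theta+n\Delta$. At inspection $0$, continue with probability $a_0/f$, evaluated at the current position. At inspection $n\ge1$, continue with probability $a_n/Ka_{n-1}$. The inequalities above show that these ratios lie in $[0,1]$, with $0/0=0$. By induction, $a_n$ is the density of the paths that continue past inspection $n$.

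Let $\tau'$ be the time at which this procedure stops. It is integrable, because $\sum_n\int a_n=\frac2\Delta\int G$. At time $\sigma_n=(\theta+n\Delta)\wedge\tau'$, the position has density
$$f+\sum_{j<n}(Ka_j-a_j)=f-\tfrac2\Delta(u_n-Ku_n). \tag{9}$$
Letting $n\to\infty$ and using (8) shows that $R_{\tau'}$ has density $f*\mu$. Convolving (9) with $g$ and using (8) again gives $\mathbb Eg(y-R_{\sigma_n})=(f*(g-u_n))(y)$. Therefore
$$\|O[0,\sigma_n]-u_n\|_\infty\le2\,\mathbb E|R_\theta|. \tag{10}$$

Our stopping rule is $\tau=\tau'\wedge T_\ell$. By Wald's identity,
$$\mathbb E(\tau'-\tau)=2\,\mathbb E(R_{\tau'}-R_\tau)\le2\,\mathbb E(R_{\tau'}-\ell)_+\le2\,\mathbb E|R_\theta|\to0.$$
Any two integrable stopping times satisfy
$$\mathbb E|R_\sigma-R_{\sigma'}|\le(\mathbb E|\sigma-\sigma'|)^{1/2}+\tfrac12\mathbb E|\sigma-\sigma'|. \tag{11}$$
It follows that $R_\tau$ converges in law to $\mu$.

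For $n\Delta\le t\le(n+1)\Delta$, both $\sigma_n$ and $\sigma_{n+1}$ are within $2\Delta+(\tau'-\tau)$ of $t\wedge\tau$. By (10), (11) and the Lipschitz property of $g$, both $u_n$ and $u_{n+1}$ are within $o(1)$ of $O[0,t\wedge\tau]$, uniformly in $t$ and $y$. All three functions lie between $0$ and $g$, and $\psi g=O(e^{wy})$ is integrable. Lemma 5 and dominated convergence finish the proof. ∎

### A.2 Stability under relabeling

Let $M$ be a continuous martingale with $M_0=1$ and values in $[0,1/\pi]$. Put $V=\int_0^\infty M^{-2}\,d\langle M\rangle$. Define $J(M)$ to be the law of $(\log M_\infty,\sqrt V)$ under the measure with density $M_\infty$.

In a data model, $M_t=e^{U_t}$ is such a martingale under the unconditional law of $Y$, and $J(M)$ is the law of $(U,\sqrt V)$ under $\mathbb P_0$. We compare laws in the bounded Lipschitz metric $d_{\rm BL}$, whose test functions are $1$-Lipschitz and bounded by one.

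**Lemma 9.** *Consider a sequence of pairs $M,M'$ of such martingales, where the members of each pair share a filtration. If $\mathbb E(M_\infty-M'_\infty)^2\to0$, then $d_{\rm BL}(J(M),J(M'))\to0$.*

*Proof.* Let $D=M-M'$. Then $\langle D\rangle_\infty\to0$ and, by Doob's inequality, $\sup|D|\to0$ in probability. Also $\mathbb E\langle M\rangle_\infty\le\pi^{-2}$. The distance in question is at most
$$\mathbb E|D_\infty|+\mathbb E\Big[M_\infty\min\big(2,\ |\log M_\infty-\log M'_\infty|+|\sqrt V-\sqrt{V'}|\big)\Big].$$
Fix $c\in(0,1)$. By optional stopping, the event $\{\inf M\le c\}$ contributes at most $2c$ to the second term. On $\{\inf M>c,\ \sup|D|\le c/2\}$, we have
$$\frac{dM}M-\frac{dM'}{M'}=\frac{dD}{M'}-\frac{D\,dM}{MM'}.$$
The triangle inequality for square roots of quadratic variations then gives
$$|\sqrt V-\sqrt{V'}|\le\frac2c\langle D\rangle_\infty^{1/2}+\frac2{c^2}\sup|D|\,\langle M\rangle_\infty^{1/2}.$$
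On the same event, the logarithms differ by at most $2\sup|D|/c$. Both bounds tend to zero in probability, so the limit superior of the distance is at most $2c$. Now let $c\to0$. ∎

### A.3 From stopping rules to data

**Lemma 10.** *Let $\tau_j$ be stopping rules such that $R_{\tau_j}$ converges in law to $\mu$. There are data models with Gaussian $X$, prior $\pi$ and confidence distribution exactly $\mu$ such that, for every $w>0$ and admissible $\varphi$, the $j$-th model satisfies*
$$\mathbb E_w\varphi(U)-\operatorname{val}(\tau_j)\to0.$$

*Proof.* We proceed in four steps.

*Step 1: a martingale on Wiener space.* Take a standard Brownian motion. Use its value at time $1$ as the random seed, and let $b$ be its subsequent increments. Apply the rule $\tau_j$ to the path $b_v-v/2$, where it may never stop. Let $M^j$ equal $1$ while the seed is revealed, and $\exp(b_{v\wedge\tau_j}-(v\wedge\tau_j)/2)$ afterwards. This martingale takes values in $[0,1/\pi]$. By Girsanov's theorem, $J(M^j)$ is the law of $(R_{\tau_j},\sqrt{\tau_j})$.

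Let $\rho$ be the image of $e^{-y}\mu(dy)$ under $y\mapsto e^y$, with the remaining mass placed at $0$. It has mean one. For Lipschitz $q$,
$$\mathbb Eq(M^j_\infty)=q(0)+\mathbb E\big[(q(e^{R_{\tau_j}})-q(0))e^{-R_{\tau_j}}\big].$$
The integrand is a bounded continuous function of $R_{\tau_j}$, so $M^j_\infty$ converges in law to $\rho$.

*Step 2: finitely many coordinates.* Let $\xi\in\mathbb R^d$ collect, in time order, the normalized increments of the Brownian motion over a long and fine grid. Condition $M^j_\infty$ on $\xi$, apply the Ornstein–Uhlenbeck semigroup for a short time, and mix with a small weight on the constant $1$. These operations preserve the mean and the range. They produce a function $H$ with a bounded continuous gradient such that
$$0<\inf H\le\sup H\le1/\pi,\qquad\mathbb EH(\xi)=1,\qquad\|H(\xi)-M^j_\infty\|_2\le1/j.$$
Let $\widetilde M^j$ be the Brownian martingale with terminal value $H(\xi)$. By Lemma 9, $d_{\rm BL}(J(\widetilde M^j),J(M^j))\to0$.

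*Step 3: separated scales.* Define a data model by $X_i=\varepsilon^i\xi_i$ and $h=\pi H(\xi)$. Under the unconditional law, given $Y_t$, the $\xi_i$ are independent Gaussians with variances $1-s_i(t)$, where
$$s_i(t)=\frac{\varepsilon^{2i}t}{1+\varepsilon^{2i}t}.$$
Their posterior means are independent continuous Gaussian martingales with variances $s_i(t)$. We may therefore write them as $b_i(s_i(t))$, where the $b_i$ are independent Brownian motions on $[0,1]$ with $b_i(1)=\xi_i$. We use the same $b_i$ for every $\varepsilon$.

For $s\in[0,1]^d$, let $H_s$ be the convolution of $H$ with $\mathcal N(0,\operatorname{diag}(1-s))$. The martingale $e^{U_t}$ of this model is $H_s(b_1(s_1),\dots,b_d(s_d))$ at $s=s(t)$. Its clock is
$$V=\sum_{i=1}^d\int_0^1\Big(\partial_i\log H_s\big(b_1(s_1),\dots,b_d(s_d)\big)\Big)^2ds_i,$$
where each integral is taken along the curve $s(t)$. The integrand is bounded and continuous in $s$.

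Hold $s_i\in(0,1)$ fixed and let $\varepsilon\to0$. The coordinates of $s$ before the $i$-th tend to $1$, and those after it tend to $0$. By bounded convergence, $V$ tends almost surely to the clock obtained by revealing $b_1,\dots,b_d$ one after another. By Brownian scaling, the resulting law $J$ is $J(\widetilde M^j)$. Choose $\varepsilon$ so that the model's law $J$ is within $1/j$ of it.

*Step 4: the exact confidence distribution.* Append an independent Gaussian coordinate to $X$, which does not change the martingale. Using this coordinate to break ties, construct a function $H'$ of the data that has law $\rho$ and is quantile-coupled with $H(\xi)$. Both variables are bounded and $H(\xi)$ converges in law to $\rho$, so $\mathbb E(H'-H(\xi))^2\to0$.

Relabel the data by $h=\pi H'$. The new model has prior $\pi$ and confidence distribution $\mu$. By Lemma 9 and the previous steps, the $d_{\rm BL}$ distance between its law of $(U,\sqrt V)$ and the law of $(R_{\tau_j},\sqrt{\tau_j})$ tends to zero.

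Finally, $\mathbb E_w\varphi(U)$ and $\operatorname{val}(\tau_j)$ are the integrals of $(y,r)\mapsto\varphi(y)e^{wy-\kappa r^2}$ against these two laws. This function becomes bounded and Lipschitz when it is cut off continuously below $y=-A$. Under both laws $e^{-y}$ has mean at most one, so the cutoff changes each integral by $O(e^{-wA})$. Let $j\to\infty$ and then $A\to\infty$. ∎

To prove Theorem 3, take any $\Delta_j\to0$ and apply Lemma 10 to the rules $\underline\tau_{\Delta_j}$ of Lemma 8. By Theorem 2, the resulting models satisfy
$$\underline C_{\Delta_j}\le\underline C\le\mathbb E_w\varphi(U)=\underline C_{\Delta_j}+o(1).$$
Hence both the certificates and the values of these models converge to $\underline C$. The models depend on neither $w$ nor $\varphi$. The same argument with $\overline\tau_{\Delta_j}$ handles the upper bound. ∎

## B Proofs of Corollaries 6 and 7

**Proof of Corollary 6.** By (3), $\mathbb P_w(U\le0)\le\int_{y\le0}e^{wy}\mu(dy)\to0$, uniformly over models. Also $\mathbb P_w\ll\mathbb P_0$. All limit points of $\underline C$ and $\overline C$ therefore lie in $[s_-,s_+]$.

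For the converse, we use Rost's theorem [13] for the transient process $R$: if finite measures $\alpha,\alpha'$ have equal mass and $g*\alpha\ge g*\alpha'$, then a randomized stopping time carries $R$ from initial measure $\alpha$ to $\alpha'$.

The assumptions give $\mu((0,\ell])>0$, and so $G(0)>0$. Let $I\subset(0,\ell]$ be a compact interval with $\mu(I)>0$. Choose $0<\delta\le\min(\min I,G(0)/2)$. Then choose $t_0>0$ so small that
$$\mathbb P(T_\delta\le t_0)\le\mu(I),\qquad\mathbb E|R_{t_0}|\le G(0)/2.$$
Draw $x$ from $\mu$ conditioned on $I$, and set $\sigma=T_x\wedge T_{-\delta}\wedge t_0$. We check that $O[0,\sigma]\le G$.

- For $y\le-\delta$, we have $O[0,\sigma](y)=0$.
- For $|y|\le\delta$, we have $O[0,\sigma](y)\le O[0,t_0](y)\le\mathbb E|R_{t_0}|\le G(y)$.
- For $y\ge\delta$, the strong Markov property at $T_y$ gives
$$O[0,\sigma](y)\le\mathbb P(T_\delta\le t_0)\,\mathbb E(1-e^{y-x})_+\le\int(1-e^{y-x'})_+\,\mu(dx')=G(y).$$

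Stop the paths with $\sigma=T_x$. Their positions form a measure $\gamma\le\mu$, by the choice of $t_0$. Let $\alpha$ be the measure of the positions of the other paths at time $\sigma$. The inequality $O[0,\sigma]\le G$ says that $g*\alpha\ge g*(\mu-\gamma)$. Rost's theorem therefore completes the construction to a time $\tau$ with $R_\tau\sim\mu$. Since $O[0,\tau]=G$ vanishes above $\ell$, we have $\tau\le T_\ell$.

Weighting by $e^{wR_\tau-\kappa\tau}$ changes the drift of $R$ to $w+1/2$. As $w\to\infty$, the weighted probability that $\sigma=T_x$, and hence that $R_\tau\in I$, tends to one. Lemma 10, applied to the constant sequence $\tau$, gives $\underline C\le\operatorname{val}(\tau)\le\overline C$ for every $w$. Taking $I$ arbitrarily close to $\log(s_-/\pi)$ or to $\log(s_+/\pi)$ proves both limits. ∎

**Proof of Corollary 7.** Let $a=\ell+\log s_0$, which is positive for small $\pi$. Every stopping rule with $R_\tau\sim\mu$ satisfies $T_a\le\tau\le T_\ell$. Hence $R_\tau-a$ and $\mathbb E(\tau-T_a)$ are bounded uniformly in $\pi$.

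The process $(T_a)_{a\ge0}$ has stationary independent increments, with mean $2a$ and variance $8a$. Thus $\zeta=(T_a-2a)/\sqrt{8a}$ converges in law to a standard Gaussian, and
$$wR_\tau-\kappa\tau=-w^2a-\kappa\sqrt{8a}\,\zeta+o_{\mathbb P}(1)=-\lambda^2/2-\lambda\zeta+o_{\mathbb P}(1).$$
The likelihood ratios and their limit in law all have mean one, so they are uniformly integrable.

Put $h=\pi e^{R_\tau}$. Along any subsequence on which $(\zeta,h)$ converges in law, $\operatorname{val}(\tau)$ tends to $\mathbb E[he^{-\lambda\zeta-\lambda^2/2}]$, evaluated under the limit law. As in [8], the Neyman-Pearson lemma gives, for every $s$,
$$\Phi\big(\Phi^{-1}(p_s)-\lambda\big)\le\mathbb E\big[\mathbf 1\{h>s\}e^{-\lambda\zeta-\lambda^2/2}\big]\le\Phi\big(\Phi^{-1}(p_s)+\lambda\big).$$
Integrating over $s$ and using Lemma 4 places all limit points of $\underline C$ and $\overline C$ between the two claimed values.

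To attain them, note that $T_a$ has a continuous law. At time $T_a$, choose $h$ to be the nondecreasing function of $T_a$ with the prescribed law, and stop when $R$ reaches $\log(h/\pi)$. In the limit, each set $\{h>s\}$ is an upper half-line in $\zeta$, so the left inequality is an equality for all $s$. The nonincreasing choice gives equality on the right. For each $\pi$, Lemma 10 approximates the values of both rules by data models. ∎
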